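# Sharp conditions for the summability of the inertial term in a Halpern-type splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abass, Aremu, Jolaoso and Mewomo proposed an inertial Halpern-type method for split systems of variational inequalities, minimization problems and fixed point problems. Their convergence theorem assumes $\sum\theta_n\|x_n-x_{n-1}\|<\infty$, a condition on the unknown iterates. We determine the prescribed sequences $\{\theta_n\}$ for which it holds on every solvable problem. For quasi-nonexpansive mappings, with relaxation parameters bounded away from zero, the criterion is summability of the $\ell^2$ norms of $\{\theta_n\}$ over consecutive blocks of unit anchor weight. Necessity is shown by Lipschitz mappings of the plane. For nonexpansive mappings, anchor weights $a/(n+b)$, constant step and relaxation parameters, and nonincreasing $\{\theta_n\}$, the criterion is convergence of $\sum\theta_n^2/n^a$, $\sum\theta_n^2(\log n)/n$ or $\sum\theta_n^2/n$, according as $a<1$, $a=1$ or $a>1$. As an application, we obtain optimal weighted estimates for the steps of Halpern's iteration of an averaged mapping.

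**Keywords.** Halpern iteration; inertial method; quasi-nonexpansive mapping; summability condition; lower bound.

## 1. INTRODUCTION

Consider real Hilbert spaces $H_1,H_2$, nonempty closed convex sets $C\subset H_1$, $Q\subset H_2$, and a bounded linear operator $D:H_1\to H_2$. In fixed point form, the split general system of variational inequalities of Siriyan and Kangtunyakarn [2] asks for $p\in C$ with
$$p=G_Cp,\qquad Dp=G_QDp. \tag{1.1}$$
Each of $G_C,G_Q$ is a composition of two projected forward steps for inverse strongly monotone mappings. We take these mappings to be everywhere defined, with step sizes as in [1], so that $G_C$ and $G_Q$ are nonexpansive.

A mapping $T$ is *quasi-nonexpansive* if its fixed point set $F(T)$ is nonempty and $\|Tx-p\|\le\|x-p\|$ for all $x$ and all $p\in F(T)$. Let $\{T_i\}$ be a finite family of such self-mappings of $C$. Let $f$ be a proper, convex, lower semicontinuous function on $H_1$ with proximal mapping $J^f$. Denote by $\Gamma$ the set of solutions of (1.1) that minimize $f$ and are fixed by every $T_i$. We always assume $\Gamma\ne\emptyset$.

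Abass, Aremu, Jolaoso and Mewomo [1] combined Halpern's anchor [3] with an inertial step:
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nS_nw_n,\qquad n\ge1, \tag{1.2}$$
where
$$S_n=P_C\Big(I-\lambda_n\sum_ik_i(I-T_i)\Big)\,G_C\big(I-\eta_nD^*(I-G_Q)D\big)\,J^f .$$
The $k_i$ are positive weights with sum one, and $\{\eta_n\}$ lies in a compact subset of $(0,\|D\|^{-2})$. The remaining parameters satisfy

**(H)** $\alpha_n,\beta_n,\gamma_n\in[0,1]$, $\ \alpha_n+\beta_n+\gamma_n=1$, $\ \alpha_n\to0$, $\ \sum\alpha_n=\infty$, $\ 0<\liminf\gamma_n\le\limsup\gamma_n<1$, $\ 0<\lambda_n<1$, $\ 0\le\theta_n\le\theta<1$.

Theorem 3.1 of [1] asserts that $x_n\to P_\Gamma u$ if, in addition, $\sum\lambda_n=\infty$ and
$$\sum_{n=1}^\infty\theta_n\|x_n-x_{n-1}\|<\infty. \tag{1.3}$$
Its proof also uses demiclosedness of $I-T_i$ at zero. Our arguments do not depend on that theorem, and all our examples have this demiclosedness property.

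Condition (1.3) involves the orbit. Conditions of this kind are usually enforced by reducing $\theta_n$ during the computation; see [4, 5]. Example 4.3 of [1] instead prescribes the summable sequence $\theta_n=(n+1)^{-2}$. For the inertial proximal point method, Alvarez and Attouch [4] showed that the related condition $\sum\theta_n\|x_n-x_{n-1}\|^2<\infty$ is automatic when $\{\theta_n\}$ is nondecreasing with supremum below $1/3$. We ask how much prescribed inertia (1.3) permits.

Call $\{\theta_n\}$ *admissible* for a class of problems if (1.3) holds for every problem in the class and all $u,x_0,x_1$. Set $n_1=1$, let $n_{k+1}$ be the least integer with $\sum_{n_k\le n<n_{k+1}}\alpha_n\ge1$, and put $I_k=[n_k,n_{k+1})\cap\mathbb N$. Under (H) and $\inf\gamma_n\lambda_n>0$, Theorem 3.2 shows that admissibility for all problems is equivalent to
$$\sum_{k=1}^\infty\Big(\sum_{n\in I_k}\theta_n^2\Big)^{1/2}<\infty. \tag{1.4}$$

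For nonexpansive $T_i$ we consider the following case of (H):

**(S)** $\alpha_n=a/(n+b)$ with $0<a<b+1$; $\ \gamma_n=\gamma(1-\alpha_n)$ with $0<\gamma<1$; $\ \lambda_n=\lambda$ and $\eta_n$ are constant; $\{\theta_n\}$ is nonincreasing.

Theorem 3.3 shows that the criterion is then
$$\sum_{n=1}^\infty\frac{\theta_n^2}{\omega_n}<\infty,\qquad\text{where}\quad
\omega_n=\begin{cases}n^a,&a<1,\\ n/\log(n+1),&a=1,\\ n,&a>1.\end{cases} \tag{1.5}$$

The closest estimates known to us have no term $\theta_n$. Sabach and Shtern [6] obtained $\|x_n-x_{n-1}\|=O(1/n)$ for anchor weights eventually equal to $2/n$, and Lieder [7] found the sharp residual bound for $a=1$. Recent extensions are in [8, 9]. Suh, Park and Ryu [10] showed that the residual rate of the continuous-time anchored flow changes at $a=1$. Boţ and Nguyen [11] proved $\sum n\|x_n-x_{n-1}\|^2<\infty$ for a different, accelerated iteration. Summability of the steps of projection methods is studied in [12].

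Our case $a>1$ is an energy estimate of the kind used in [11]. For $a\le1$ we also compare the orbit with its shifts by up to $\sqrt n$ steps. Two-index comparisons go back to Crandall and Liggett [13], and our planar example uses the nested interval argument of Li and Yorke [14]. To our knowledge, both criteria are new, as are the weighted estimates for $a\le1$ when $\theta_n\equiv0$.

## 2. PRELIMINARIES

Write $\Delta_n=x_n-x_{n-1}$ and $V_n=\sum_{i\le n}\theta_i\|\Delta_i\|$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constant factors.

Every factor of $S_n$ fixes each $p\in\Gamma$ and does not increase the distance to it. Hence $\|S_nx-p\|\le\|x-p\|$. Under (S), if the $T_i$ are nonexpansive, then $S_n=S$ is a single nonexpansive mapping. The upper bounds use only these facts.

In the examples we take $C=Q=H_1=H_2$, let $f$ and the monotone mappings vanish, and put $T_i=T$. Then
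$$S_n=I+\lambda_n(T-I),\qquad \Gamma=F(T). \tag{2.1}$$

**Lemma 2.1.** *Assume (H). Let $p\in\Gamma$ and $R=\max\{\|u-p\|,\|x_0-p\|,\|x_1-p\|\}$. Then $\|x_{n+1}-p\|\le R+V_n$. There is $c>0$ such that, for all large $n$ and all $M\ge R+V_n$,*
$$c\|\Delta_{n+1}\|^2\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+2M\theta_n\|\Delta_n\|+2M\alpha_n\|x_{n+1}-p\|+M^2\alpha_n^2. \tag{2.2}$$

*Proof.* Induction bounds both $\|w_n-p\|$ and $\|x_{n+1}-p\|$ by $R+V_n$. With $v_n=S_nw_n$,
$$\begin{aligned}\|x_{n+1}-p\|^2&\le\|\beta_n(x_n-p)+\gamma_n(v_n-p)\|^2+2\alpha_n\langle u-p,x_{n+1}-p\rangle\\
&\le\|x_n-p\|^2+2M\theta_n\|\Delta_n\|-\beta_n\gamma_n\|v_n-x_n\|^2+2M\alpha_n\|x_{n+1}-p\|.\end{aligned}$$
Also $\|\Delta_{n+1}\|^2\le8M^2\alpha_n^2+2\|v_n-x_n\|^2$. Choose $c\le1/8$ with $0<2c<\liminf\beta_n\gamma_n$. ∎

Under (S), put $t_n=n+b-a$, $\ \varepsilon_n=\alpha_n/(1-\alpha_n)=a/t_n$ and $m_n=\|x_{n+1}-u\|^2$. For an integer $h\ge1$, put
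$$X_n=\|x_{n+h}-x_n\|^2,\qquad Y_n=\|\Delta_{n+h}-\Delta_n\|^2 .$$

**Lemma 2.2.** *Assume (S), with $S$ nonexpansive. Let $1\le s\le N$ and $12\theta_s\le1-\gamma$, and let $0<\pi_n\le\pi_{n+1}\le2\pi_n$ for $n\ge s$. Define*
$$\varrho_n=\pi_n(1+\varepsilon_n+\varepsilon_{n+h})-\pi_{n+1},\qquad K_n=\pi_n(\varepsilon_n-\varepsilon_{n+h}),$$
$$U=\max_{s\le n\le N}\pi_nX_n,\qquad \Lambda=\sum_{n=s}^N\sqrt{\pi_n}\,(\theta_n-\theta_{n+h})\|\Delta_n\|.$$
*Then*
$$\begin{aligned}&\pi_{N+1}X_{N+1}+\sum_{n=s}^N\Big(\varrho_nX_{n+1}+\frac{1-\gamma}2\pi_nY_{n+1}\Big)\\
&\qquad\le\pi_s(X_s+Y_s)+\sum_{n=s}^NK_n(m_{n+h}-m_n)+\theta_{s+h}U+2\Lambda\sqrt U+2\Lambda^2.\end{aligned} \tag{2.3}$$

*Proof.* Translate so that $u=0$. Then $(1+\varepsilon_n)x_{n+1}=(1-\gamma)x_n+\gamma Sw_n$. Let $z_n=x_{n+h}-x_n$ and $g=\varepsilon_{n+h}x_{n+h+1}-\varepsilon_nx_{n+1}$. Then $z_{n+1}+g=(1-\gamma)z_n+\gamma(Sw_{n+h}-Sw_n)$, so
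$$\|z_{n+1}+g\|^2+\frac{1-\gamma}\gamma\|z_{n+1}-z_n+g\|^2\le(1-\gamma)X_n+\gamma\|w_{n+h}-w_n\|^2 .$$
For the left side we use
$$2\langle z_{n+1},g\rangle=(\varepsilon_n+\varepsilon_{n+h})X_{n+1}-(\varepsilon_n-\varepsilon_{n+h})(m_{n+h}-m_n),$$
$$\|g\|^2+\frac{1-\gamma}\gamma\|z_{n+1}-z_n+g\|^2\ge(1-\gamma)Y_{n+1}.$$
For the right side we use
$$w_{n+h}-w_n=z_n+\theta_{n+h}(z_n-z_{n-1})-(\theta_n-\theta_{n+h})\Delta_n$$
and $2\langle z_n,z_n-z_{n-1}\rangle=X_n-X_{n-1}+Y_n$. With $e_n=(\theta_n-\theta_{n+h})\|\Delta_n\|$, we obtain
$$\begin{aligned}&(1+\varepsilon_n+\varepsilon_{n+h})X_{n+1}-X_n+(1-\gamma)Y_{n+1}-3\theta_sY_n\\
&\qquad\le(\varepsilon_n-\varepsilon_{n+h})(m_{n+h}-m_n)+\gamma\theta_{n+h}(X_n-X_{n-1})+2e_n\sqrt{X_n}+2e_n^2 .\end{aligned}$$
Multiply by $\pi_n$ and sum. Since $\pi_n$ increases and $\theta_n$ decreases, summation by parts gives
$$\sum_{n=s}^N\pi_n\theta_{n+h}(X_n-X_{n-1})\le\Big(\theta_{N+h}+\sum_{n=s}^{N-1}(\theta_{n+h}-\theta_{n+h+1})\Big)U=\theta_{s+h}U.$$
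The terms in $Y_n$ are handled by $3\theta_s\pi_{n+1}\le(1-\gamma)\pi_n/2$. ∎

The next lemma selects shifts for which the terms in $m_n$ nearly cancel.

**Lemma 2.3.** *Let $0<a<1$ and $k_H(s)=aH(s(s+H))^{a-1}$. For a finitely supported sequence with $0\le m_n\le M^2$, put*
$$P_h=h^{-2a}\sum_{n\ge1}k_h(n)(m_{n+h}-m_n).$$
*There are integers $h_j\in[2^j,2^{j+1})$ such that $\sum_{j=j_0}^{j_1}P_{h_j}\le c_aM^2$ for all $0\le j_0\le j_1$, where $c_a$ depends only on $a$.*

*Proof.* Take $M=1$ and $m(s)=m_{\lceil s\rceil}$. For real $H\ge1$, define
$$J_H(s)=aHs^{a-1}\big[(s-H)^{a-1}\mathbf 1_{s>H}-(s+H)^{a-1}\big],$$
$$P(H)=H^{-2a}\int_0^\infty k_H(s)\big(m(s+H)-m(s)\big)ds=H^{-2a}\int_0^\infty J_H\,m=\int_0^\infty J_1(s)m(Hs)\,ds .$$
The kernel $J_1$ has integrable power singularities and is $O(s^{2a-3})$ at infinity. Its integral vanishes, since $\int_0^rJ_1=-\int_{r-1}^rk_1\to0$. We may therefore replace $m(Hs)$ by $m(Hs)-m(H)$, which gives
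$$\Big|\int_{H'}^{H''}P(H)\frac{dH}H\Big|\le2\int_0^\infty|J_1(s)\log s|\,ds<\infty\qquad(1\le H'\le H''). \tag{2.4}$$

For integer $h$, monotonicity of $k_h$ gives $|P_h-P(h)|\le h^{-2a}\int_0^1k_h\le h^{-a}$. For $h\le H\le h+1$, estimating the two terms of $J_H$ separately gives
$$\|J_H/H-J_h/h\|_{L^1}\le2h^{a-1}+\int_0^\infty s^{a-1}(s+h)^{a-2}ds\lesssim h^{a-1}.$$
As $\|J_h\|_{L^1}\asymp h^{2a}$, it follows that $|P(H)-P_h|\lesssim h^{-a}$. Let $h_j$ minimize $P_h$ over the integers in $[2^j,2^{j+1})$. Then $P_{h_j}\log2\le\int_{2^j}^{2^{j+1}}P(H)\,dH/H+O(2^{-aj})$, and (2.4) completes the proof. ∎

The last two lemmas supply the examples.

**Lemma 2.4.** *Assume (H) and $\ell=\inf\gamma_n\lambda_n>0$. Put $g(y)=(6/\ell)\,y\sin(22\log|y|)$, $g(0)=0$. Let $d_n>0$ satisfy $4/5\le d_{n+1}/d_n\le5/4$ for $n\ge0$. Then the recursion*
$$\tilde y_n=y_n+\theta_n(y_n-y_{n-1}),\qquad y_{n+1}=(1-\alpha_n)y_n+\gamma_n\theta_n(y_n-y_{n-1})+\gamma_n\lambda_ng(\tilde y_n)$$
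*has a solution with $d_n\le(-1)^ny_n\le8d_n$ for all $n\ge0$. In particular, $|y_n-y_{n-1}|\ge d_n$ and $|\tilde y_n|\le26d_n$.*

*Proof.* Fix $y_0=d_0$. We construct nested compact intervals $W_n$ of values of $y_1$ on which the bounds hold up to index $n$ and $(-1)^ny_n$ takes every value in $[d_n,8d_n]$. Start with $W_1=[-8d_1,-d_1]$.

On $W_n$ we have $|\tilde y_n|=(1+\theta_n)|y_n|+\theta_n|y_{n-1}|$ and $\theta_n|y_{n-1}|\le5(1+\theta_n)d_n$. Thus $|\tilde y_n|$ takes every value between $6(1+\theta_n)d_n$ and $8(1+\theta_n)d_n$. Since $22\log(4/3)>2\pi$, the term $\gamma_n\lambda_ng(\tilde y_n)$ takes a value at least $36d_n$ and a value at most $-36d_n$. The other terms of $y_{n+1}$ have total modulus at most $26d_n$.

By continuity, the range of $y_{n+1}$ contains $[-10d_n,10d_n]\supset[-8d_{n+1},8d_{n+1}]$. Hence $(-1)^{n+1}y_{n+1}$ maps some compact interval $W_{n+1}\subset W_n$ onto $[d_{n+1},8d_{n+1}]$. Take $y_1\in\bigcap W_n$. ∎

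Now assume (S), and apply (1.2) and (2.1) to the rotation $Tz=e^{i\psi}z$ of $\mathbb C=\mathbb R^2$, with small $\psi>0$ and $u=x_0=x_1=1$. Put $\zeta=\gamma\lambda(1-e^{i\psi})$ and use $\varphi=|\zeta|$ as the parameter, so that $\zeta=-i\varphi+O(\varphi^2)$. Denote the orbit by $\xi_n$ and its steps by $\delta_n=\delta_n(\varphi)=\xi_n-\xi_{n-1}$. Then
$$\delta_{n+1}=\alpha_n-s_n\xi_n+c_n\delta_n,\qquad s_n=\alpha_n+(1-\alpha_n)\zeta,\quad c_n=(1-\alpha_n)(\gamma-\zeta)\theta_n, \tag{2.5}$$
where $|c_n|\le\theta_n$ and $|\operatorname{Im}c_n|\le\varphi$.

**Lemma 2.5.** (i) *For large integers $N$ and $\varphi=1/N$, we have $\sum_{n=N}^{4N}|\delta_n|\gtrsim1$.*

(ii) *Suppose $a\le1$ and $\theta_n\to0$. There are $K\ge1$ and $\kappa,c>0$ such that, for all small $\varphi$,*
$$|\delta_n|+|\delta_{n+1}|\ge c\,\varphi(\varphi n)^{-a} \tag{2.6}$$
*whenever $n_\varphi:=\lceil K/\varphi\rceil\le n\le\varphi^{-2}$ and $\sum_{n_\varphi\le k<n}\theta_k/k\le\kappa$.*

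*Proof.* (i) Let $v$ be the sum and $\xi=\xi_N$. Summing (2.5) over $[N,2N)$ and over $[2N,4N)$ gives
$$a(1-\xi)\log2+ir\xi=O(v)+o(1)(1+|\xi|),\qquad r=1,2.$$
Hence $|\xi|+|1-\xi|\le O(v)+o(1)(1+|\xi|)$. The left side is at least $(1+|\xi|)/2$, so $v\gtrsim1$.

(ii) We first reduce (2.5) to a first-order recursion. Fix $n_0$ with $\alpha_{n_0},\theta_{n_0}\le1/100$, and let $N=\lfloor\varphi^{-2}\rfloor$. Starting from $\mu_{N+1}=0$, define for $n=N,\dots,n_0$
$$\tau_n=1+\mu_{n+1},\qquad\nu_n=1-\tau_ns_n,\qquad\mu_n=\frac{c_n}{\tau_n^{-1}-s_n}.$$
For $\varphi\le1/100$, backward induction gives $|\tau_n^{-1}-s_n|\ge0.96$, $|\mu_n|\le2\theta_n$ and $|\operatorname{Im}\mu_n|\le2\varphi$. The variable $Z_n=\xi_n+\mu_n\delta_n$ satisfies
$$Z_{n+1}=\nu_nZ_n+\tau_n\alpha_n. \tag{2.7}$$
We have $\operatorname{Re}(\tau_ns_n)=\alpha_n\operatorname{Re}\tau_n+O(\varphi^2)$ and $\operatorname{Im}(\tau_ns_n)=O(\varphi)$. Consequently
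$$|\nu_n|\le1-\alpha_n/2+O(\varphi^2),\qquad\log|\nu_n|=-a/n+O(\theta_n/n+n^{-2}+\varphi^2). \tag{2.8}$$

Fix $K$ and let $\varphi\to0$. Uniformly for $s=k\varphi$ in compact subsets of $(0,K]$,
$$\prod_{k<l<n_\varphi}\nu_l=(s/K)^ae^{i(K-s)}+o(1).$$
By (2.8), these products are $O((k/n_\varphi)^{a/2})$ for all $k\ge n_0$. Also $Z_{n_0}$ stays bounded. Solving (2.7) and passing to the limit in the Riemann sum gives
$$Z_{n_\varphi}\to aK^{-a}e^{iK}\int_0^Ks^{a-1}e^{-is}ds .$$
Put $z_n=Z_n-\alpha_n/\zeta$. Then
$$K^a|z_{n_\varphi}|\to\Big|a\int_0^Ks^{a-1}e^{-is}ds-iaK^{a-1}e^{-iK}\Big|.$$
For $a=1$ this limit is $1$. For $a<1$ it tends, as $K\to\infty$, to the value of Euler's gamma function at $a+1$, which exceeds $3/4$. So $K^a|z_{n_\varphi}|\ge1/2$ when $K$ is large and then $\varphi$ is small.

By (2.7), $z_{n+1}=\nu_nz_n+f_n$, where, for $n\ge n_\varphi$,
$$|f_n|=\frac{|\alpha_n-\alpha_{n+1}-\tau_n\alpha_n^2(1-\zeta)|}{\varphi}\lesssim\frac{1-a+\theta_n+\varphi}{\varphi n^2}.$$
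In the stated range, (2.8) gives $|\prod_{k\le l<n}\nu_l|\asymp(k/n)^a$ for $n_\varphi\le k\le n$. The constants are independent of $K$, $\kappa\le1$ and $\varphi$. Therefore
$$(\varphi n)^a|z_n|\ge c'-c''\sum_{n_\varphi\le k<n}(\varphi k)^a|f_k|$$
with $c',c''>0$ independent of these quantities. The sum is $O(K^{a-1})$ for $a<1$ and $O(\kappa+\varphi|\log\varphi|)$ for $a=1$. Choosing $K$ large and $\kappa$ small, we obtain $|z_n|\ge(c'/2)(\varphi n)^{-a}$. Finally,
$$\tau_n\delta_{n+1}-\mu_n\delta_n=Z_{n+1}-Z_n=-\tau_ns_nz_n+O(\varphi^{-1}n^{-2}).$$
Here $|s_n|\ge\varphi/2$ and $\varphi^{-1}n^{-2}\le K^{-1}\varphi(\varphi n)^{-a}$, so (2.6) holds if $K$ is large enough. ∎

## 3. MAIN RESULTS

If (1.3) holds and $x_n\to p\in\Gamma$, then summing (2.2) shows that $\sum_{n\in I_k}\|\Delta_n\|^2\to0$. Our first theorem shows that every sequence with this property lies below the steps of some planar orbit.

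**Theorem 3.1.** *Assume (H) and $\inf\gamma_n\lambda_n>0$. Let $d_n\ge0$ satisfy $\sum_{n\in I_k}d_n^2\to0$. There are a Lipschitz quasi-nonexpansive mapping $T:\mathbb R^2\to\mathbb R^2$ with $F(T)=\{0\}$ and points $u,x_0,x_1$ such that the orbit of (1.2), (2.1) satisfies $\|x_n-x_{n-1}\|\ge d_n$ for all $n\ge1$.*

*Proof.* **Step 1. Normalization.** We may assume $d_1>0$. Replace $d_n$, for $n\ge0$, by $\sup_{m\ge1}(4/5)^{|n-m|}d_m$. The new sequence satisfies the ratio condition of Lemma 2.4. Its sum of squares over $I_k$ is at most a constant times $\sum_l(4/5)^{|k-l|}\sum_{m\in I_l}d_m^2$, so it still tends to zero.

Put $K=(1+6/\ell)^2$ and $\nu=(1-\theta)/10$. Choose $N_0$ with $\alpha_n\le\nu^2$ for $n\ge N_0$, and let
$$\delta=\min\{4^{-N_0}\nu^2,\ 1/(676K)\}.$$
Conjugating an example by a dilation rescales its steps, so we may multiply $\{d_n\}$ by any positive constant. We may thus assume
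$$\sum_{n\in I_k}d_n^2\le\delta^2r_k^2$$
for a positive nonincreasing null sequence $\{r_k\}$ with $r_1=1/8$. Write $r(n)=r_k$ for $n\in I_k$.

**Step 2. The mapping.** Define
$$\kappa(\rho)=\delta\int_0^\rho\min\Big(\{1\}\cup\Big\{\frac1{8|I_k|}:8r_k\ge s\Big\}\Big)ds .$$
For $s>0$ the minimum is over a finite set. Thus $\kappa$ is increasing and Lipschitz, $0<\kappa(\rho)\le\delta\rho$ for $\rho>0$, and $\kappa(8r_k)\le\delta r_k/|I_k|$.

On the convex cone $\mathcal K=\{(\rho,y):\rho\ge\sqrt{2K}|y|\}$ let
$$T_0(\rho,y)=\big(\rho-\kappa(\rho)-Ky^2/\rho,\ \ y+g(y)\big),\qquad T_0(0)=0,$$
with $g$ from Lemma 2.4. This mapping is Lipschitz. Its first coordinate lies in $[0,\rho]$, and $(y+g(y))^2\le Ky^2$. Hence $\|T_0(\rho,y)\|^2\le\rho^2-\rho\kappa(\rho)$. The Lipschitz mapping $T=T_0P_{\mathcal K}$ therefore satisfies $T0=0$ and $\|Tx\|<\|x\|$ for $x\ne0$.

Take $u=(1,0)$, $x_0=(1,y_0)$ and $x_1=(1,y_1)$, with $y_n$ from Lemma 2.4. While the points $w_n$ stay in $\mathcal K$, the second coordinate of $x_n$ is $y_n$. It remains to prove that they always do.

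**Step 3. The orbit stays in the cone.** Let $\rho_n$ be the first coordinate of $x_n$, and let $e_n=(\rho_{n-1}-\rho_n)^+$. We prove by induction that
$$e_n\le\nu\rho_n,\qquad\rho_n\ge2r(n). \tag{3.1}$$
Both hold for $n=1$. Suppose they hold up to $n$. For $i\le n$, the first coordinate of $w_i$ lies in $[r(i),2\rho_i]$, while $|\tilde y_i|\le26\delta r(i)$. Hence $w_i\in\mathcal K$, and
$$\rho_{i+1}-\rho_i=\gamma_i\theta_i(\rho_i-\rho_{i-1})+\alpha_i(1-\rho_i)-\sigma_i,\qquad0\le\sigma_i\le\kappa(2\rho_i)+\frac{d_i^2}{\delta r(i)}\le3\delta\rho_i. \tag{3.2}$$
Since $\rho_0=\rho_1=1$, this gives $|\rho_n-1|\le4^n\delta$. Considering $n<N_0$ and $n\ge N_0$ separately, we get $\alpha_n(\rho_n-1)^+\le\nu^2\rho_n$. Therefore
$$e_{n+1}\le(\theta\nu+4\nu^2)\rho_n\le\frac\nu{1+\nu}\rho_n,$$
which implies $e_{n+1}\le\nu\rho_{n+1}$.

Let $m\le n$ be the last index with $\rho_m\ge4r(m)$. Then $\rho_{m+1}\ge\rho_m/(1+\nu)\ge3.6\,r(m)$. For $m<i\le n$ we have $\rho_i<4r(i)\le1/2$. If these indices meet $j$ blocks, then
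$$\sum_{m<i\le n}\alpha_i\ge(j-2)^+,\qquad\sum_{m<i\le n}\sigma_i\le2\delta j\,r(m).$$
On solving (3.2), each term $\alpha_i(1-\rho_i)-\sigma_i$ enters $\rho_{n+1}-\rho_{m+1}$ with a coefficient in $[1,(1-\theta)^{-1}]$. Thus
$$\rho_{n+1}\ge\rho_{m+1}-\frac{e_{m+1}+2\delta j\,r(m)}{1-\theta}+\frac{(j-2)^+}2\ge0.9\rho_{m+1}-\frac{j\,r(m)}{50}+\frac{(j-2)^+}2\ge3r(m).$$
Since $r(m)\ge r(n+1)$, this proves (3.1) and the theorem. ∎

**Theorem 3.2.** *Assume (H). If (1.4) holds, then $\{\theta_n\}$ is admissible for all problems with $\Gamma\neq\emptyset$. If (1.4) fails and $\inf\gamma_n\lambda_n>0$, then (1.3) fails for some Lipschitz quasi-nonexpansive mapping of $\mathbb R^2$ and some $u,x_0,x_1$.*

*Proof.* Put $b_k=(\sum_{n\in I_k}\theta_n^2)^{1/2}$ and $M_k=R+V_{n_{k+1}-1}$. Sum (2.2) over the indices $n$ with $n+1\in I_k$. Their anchor weights total at most $3$, so $\sum_{n\in I_k}\|\Delta_n\|^2\lesssim M_k^2$ for large $k$. By the Cauchy–Schwarz inequality, $M_k-M_{k-1}\le c\,b_kM_k$ with $c$ independent of $k$. If $\sum b_k<\infty$, then $\{M_k\}$ is bounded, which is (1.3).

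If $\sum b_k=\infty$, choose positive $c_k\to0$ with $\sum c_kb_k=\infty$. Apply Theorem 3.1 with $d_n=c_k\theta_n/b_k$ on $I_k$, and $d_n=0$ if $b_k=0$. Then $\sum\theta_n\|\Delta_n\|\ge\sum c_kb_k=\infty$. ∎

**Theorem 3.3.** *Assume (S). If (1.5) holds, then every problem with nonexpansive $T_i$ and $\Gamma\ne\emptyset$ satisfies, for all $u,x_0,x_1$, both (1.3) and*
$$\sum_{n=1}^\infty\omega_n\|x_n-x_{n-1}\|^2<\infty. \tag{3.3}$$
*If (1.5) fails, then (1.3) fails for some linear isometry $T$ of $\ell^2$ with $F(T)=\{0\}$ and some $u=x_0=x_1$.*

*Proof.* Assume (1.5). Monotonicity gives $\theta_n^2\sum_{i\le n}\omega_i^{-1}\lesssim1$. Thus $\theta_n\to0$; moreover $\theta_n\lesssim1/\log(n+1)$ if $a=1$, and $\theta_n\lesssim n^{-(1-a)/2}$ if $a<1$.

Fix a horizon $N_*$, and use only iterates with index at most $N_*$. Put
$$M=1+2R+V_{N_*},\qquad E=\sum_{n\le N_*}\omega_n\|\Delta_n\|^2 .$$
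By Lemma 2.1, $\|x_n-u\|\le M$. We shall prove
$$E\lesssim M^2 \tag{3.4}$$
with a constant that may depend on the orbit but not on $N_*$. This suffices: for a large fixed $s$ it gives
$$V_{N_*}\le V_s+\Big(\sum_{n>s}\theta_n^2/\omega_n\Big)^{1/2}\sqrt E\le V_s+M/2,$$
so $M$ and $E$ are bounded independently of $N_*$.

Since $M\ge1$, any fixed number of initial terms may be ignored in (3.4). Fix $n_0$ with $12\theta_{n_0}\le1-\gamma$ and $t_{n_0}\ge4$. All weights used below then satisfy $\pi_n\le\pi_{n+1}\le2\pi_n$ for $n\ge n_0$.

**Step 1. The shift $h=1$.** Here $X_n=\|\Delta_{n+1}\|^2$. Let $s\ge n_0$ and $Z=\pi_s(\|\Delta_s\|^2+\|\Delta_{s+1}\|^2)$, and suppose that $K_n$ is nonincreasing. The sum involving $m_n$ in (2.3) is at most $K_sM^2$, by summation by parts. Also $\Lambda\le\theta_s(\sqrt Z+\sqrt{2U})$, so the last three terms of (2.3) total at most $U/2+O(Z)$. Maximizing over the upper index and absorbing $U/2$, we obtain
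$$\max_{s\le n\le N+1}\pi_nX_n+\sum_{n=s}^N\big(\varrho_n^+X_{n+1}+\pi_nY_{n+1}\big)\lesssim Z+K_sM^2+\sum_{n=s}^N\varrho_n^-X_{n+1}, \tag{3.5}$$
where $\varrho_n^\pm$ are the positive and negative parts of $\varrho_n$.

For $a\ge1$, take $s=n_0$ and $\pi_n=t_{n+1}t_{n+2}$. Then $K_n=at_{n+2}/t_n$ and $\varrho_n\ge2(a-1)t_{n+2}$. This proves (3.4) for $a>1$. For $a=1$ it gives
$$\|\Delta_n\|\lesssim M/n,\qquad\sum_nn^2\|\Delta_n-\Delta_{n-1}\|^2\lesssim M^2. \tag{3.6}$$

For $a<1$, take $\pi_n=t_{n+1}^{1+a}$. Then $K_n=at_{n+1}^a/t_n$ decreases and $\varrho_n^-\lesssim n^a$. For each large $i$ with $2^i\le N_*$, choose $s\in[2^{i-1},2^i-2]$ by averaging so that $Z\lesssim\sum_{2^{i-1}\le n\le2^i}n^a\|\Delta_n\|^2$. Apply (3.5) with $N+2=\min\{2^{i+1},N_*\}$ and sum over $i$. Writing $q_i$ for the maximum of $n^{(1+a)/2}\|\Delta_n\|$ over $2^i\le n<2^{i+1}$, $n\le N_*$, we get
$$\sum_iq_i^2+\sum_nn^{1+a}\|\Delta_n-\Delta_{n-1}\|^2\lesssim M^2+E. \tag{3.7}$$

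**Step 2. Long shifts for $a\le1$.** Comparing $\Delta_n$ with the mean of the last $h$ steps gives
$$\|\Delta_n\|^2\le\frac{2\|x_n-x_{n-h}\|^2}{h^2}+2h\sum_{n-h<i\le n}\|\Delta_i-\Delta_{i-1}\|^2. \tag{3.8}$$
Step 1 controls the second term. For the first, we apply Lemma 2.2 with $s=n_0$ and $\pi_n=(t_{n+1}t_{n+h+1})^a$. Since $a\le1$,
$$\pi_{n+1}/\pi_n\le(1+\varepsilon_{n+1})(1+\varepsilon_{n+h+1})\le1+\varepsilon_n+\varepsilon_{n+h}.$$
Thus $\varrho_n\ge0$. Uniformly in $h$, we also have
$$\pi_{n_0}(X_{n_0}+Y_{n_0})\lesssim M^2h^a,\qquad K_n=ah\big(n(n+h)\big)^{a-1}\big(1+O(1/n)\big). \tag{3.9}$$

**Step 3. The case $a=1$.** Let $B_j=[2^{2^j},2^{2^{j+1}})\cap\mathbb N$. By (3.6), any single block contributes $O(M^2)$ to $E$. We therefore need only consider blocks with $2^{2^{j+1}}\le N_*$.

Put $\bar m_n=n^{-1}\sum_{i=1}^nm_i$ and $\mu_j=\max_{n\in B_j}\bar m_n\in[0,M^2]$. For $n\in B_j$, use a shift $h\in B_{j-2}$ with $\bar m_h=\mu_{j-2}$. Then $n^{1/8}\le h\le\sqrt n$. By (3.6), the second terms of (3.8) contribute $O(M^2)$ to $E$.

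Again by (3.6), $X_i\lesssim M^2\min\{1,h^2/i^2\}$, so $U\lesssim M^2h^2$. Furthermore,
$$\Lambda\lesssim M\Big(\sum_{i\le h}\theta_i\sqrt{h/i}+h\theta_h\Big)\lesssim\frac{Mh}{\log h}.$$
Take $N=n-h-1$ in (2.3). Since $K_i=h(1+O(1/i))$, the sum involving $m_i$ telescopes up to $O(M^2h\log n)$. Hence, for some $c>0$,
$$c\,\frac{n^2\|x_n-x_{n-h}\|^2}{h^2}\le\frac1h\sum_{l=1}^hm_{n-l}-\mu_{j-2}+O(2^{-j}M^2). \tag{3.10}$$
Let $\ell_j=\sum_{n\in B_j}1/n\asymp2^j$. Using $m_n/n=\bar m_n-\bar m_{n-1}+\bar m_{n-1}/n$, we have for $1\le l\le h$
$$\sum_{n\in B_j}\frac{m_{n-l}}n\le\sum_{n\in B_j}\frac{m_n}n+O(M^2)\le\ell_j\mu_j+O(M^2).$$
Multiply (3.10) by $1/(n\ell_j)$ and sum over $B_j$. As $\omega_n\asymp n/\ell_j$ there, this gives
$$c'\sum_{n\in B_j}\omega_n\frac{\|x_n-x_{n-h}\|^2}{h^2}\le\mu_j-\mu_{j-2}+O(2^{-j}M^2).$$
The sum over $j$ telescopes, and (3.4) follows.

**Step 4. The case $a<1$.** Redefine $m_n=0$ for $n\ge N_*$, and take $h_j$ from Lemma 2.3. Let $B_j=[L4^j,L4^{j+1})\cap[1,N_*]$ for $j\ge j_0$, where $L\ge16$ and $j_0$ are to be chosen. On $B_j$ use $h=h_j$.

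Since $h^2\le4n/L$ on $B_j$, (3.7) shows that the second terms of (3.8) contribute $O((M^2+E)/L)$ to $E$. Fix $L$ so that this is at most $(M^2+E)/4$.

Consider the sum involving $m_i$ in (2.3). Since $k_h(i)\le ah^ai^{a-1}$, replacing $K_i$ by $k_h(i)$ and starting the sum at $i=1$ changes it by $O(M^2h^a)$. Sums of $m_{i+h}-m_i$ over intervals have modulus at most $hM^2$, and $k_h$ decreases. Estimating the terms $i\le h$ directly and the others by parts shows that the sum is $O(M^2h^{2a})$ for every $N$. For $N\ge h^2$, summation by parts on the tail $i>N$ shows that it equals
$$h^{2a}\big[P_h+O\big(M^2(h^{-a}+h^{2a-2})\big)\big].$$

For $h=h_j$, put
$$\Lambda_j=h^{-a}\sum_{n_0\le n\le N_*}\sqrt{\pi_n}\,(\theta_n-\theta_{n+h})\|\Delta_n\|.$$
Maximizing in (2.3) and absorbing the terms in $U$ gives $U\lesssim h^{2a}(M^2+\Lambda_j^2)$. For $n\in B_j$, apply (2.3) again with $N=n-h-1\ge h^2$. We obtain $\|x_n-x_{n-h}\|^2\lesssim(h/n)^{2a}F_j$, where
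$$0\le F_j:=P_h+c\big[M^2(h^{-a}+h^{2a-2}+\theta_h)+M\Lambda_j+\Lambda_j^2\big]$$
and $c$ is a sufficiently large constant. Since $\sum_{n\in B_j}n^{-a}h^{2a-2}\lesssim L^{1-a}$, the first terms of (3.8) contribute at most a constant times
$$\sum_jF_j\lesssim M^2+\Big(\sum_j\Lambda_j\Big)^2. \tag{3.11}$$
The sums run over $j\ge j_0$ with $B_j\neq\emptyset$, and we used Lemma 2.3 and $\sum_j\theta_{2^j}<\infty$.

It remains to estimate $\sum\Lambda_j$. The numbers $\chi_i=2^{i(1-a)/2}\theta_{2^i}$ are square summable by (1.5). Split $\Lambda_j$ at $n=h_j$ and use $\sum_{n\ge2^i}(\theta_n-\theta_{n+h})\le h\theta_{2^i}$. Then
$$\Lambda_j\lesssim\sum_{n\le h_j}(n/h_j)^{a/2}\theta_n\|\Delta_n\|+\sum_{i\ge j}2^{-(1-a)(i-j)}\chi_iq_i .$$
By (3.7),
$$\sum_j\Lambda_j\lesssim M+\Big(\sum_{i\ge j_0}\chi_i^2\Big)^{1/2}(M+\sqrt E).$$
The constants here and in (3.11) do not depend on $j_0$. For large fixed $j_0$ we therefore have $E\le E/2+O(M^2)$, which is (3.4).

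**Step 5. Necessity.** Suppose (1.5) fails. We seek small parameters $\varphi_j$ and finite intervals $W_j$, each integer lying in at most two of them, such that
$$L_j=\sum_{n\in W_j}\theta_n|\delta_n(\varphi_j)|\qquad\text{satisfies}\qquad\sum_jL_j^2=\infty .$$
Given these, choose a nonnegative sequence $(u_j)\in\ell^2$ with $\sum u_jL_j=\infty$. On the real Hilbert space $\ell^2(\mathbb C)$, let $T$ be the direct sum of the corresponding rotations, and let $u=x_0=x_1=(u_j)$. Then $F(T)=\{0\}$ and $2\sum\theta_n\|\Delta_n\|\ge\sum u_jL_j=\infty$.

If $\sum\theta_n^2/n=\infty$, take $\varphi_j=8^{-j}$ and $W_j=[8^j,4\cdot8^j]$ for large $j$. Lemma 2.5(i) gives $L_j\gtrsim\theta_{8^{j+1}}$, which suffices. This covers $a>1$.

We may now assume $a\le1$ and $\theta_n\to0$. If (2.6) holds for $n'\le n<n''$, then monotonicity of $\theta_n$ gives
$$\sum_{n=n'}^{n''}\theta_n|\delta_n|\gtrsim\sum_{n=n'}^{n''-1}\theta_{n+1}\,\varphi(\varphi n)^{-a}. \tag{3.12}$$

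Suppose first that $\sum_{n_\varphi\le n\le\varphi^{-2}}\theta_n/n>\kappa$ for arbitrarily small $\varphi$. Take $n'=n_\varphi$, and let $n''-1$ be the first index at which the partial sum exceeds $\kappa$. Since $\varphi(\varphi n)^{-a}\ge1/n$, the sum on the right of (3.12) is at least $\kappa-1/n_\varphi$. We obtain infinitely many disjoint intervals with $L_j\gtrsim1$.

Otherwise (2.6) holds throughout $[n_\varphi,\varphi^{-2}]$ for all small $\varphi$. For large $j$ we choose as follows.

- If $a<1$, take $\varphi_j=2^{-j-1}$ and $W_j=[4^j,4^{j+1}]$. Then $L_j\gtrsim2^{j(1-a)}\theta_{4^{j+1}}$.
- If $a=1$, take $N_j=\lceil\exp((3/2)^j)\rceil$, $\varphi_j=K/N_j$ and $W_j=[N_j,N_{j+1}]$. Then $L_j\gtrsim(3/2)^j\theta_{N_{j+1}}$.

In both cases $L_j^2\gtrsim\sum_{n\in W_{j+1}}\theta_n^2/\omega_n$, so $\sum L_j^2=\infty$. ∎

**Corollary 3.4.** *Under (S), $\{\theta_n\}$ is admissible for all problems with quasi-nonexpansive $T_i$ if and only if $\sum\theta_n/\sqrt n<\infty$.*

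*Proof.* Here $n_{k+1}/n_k\to e^{1/a}$. By monotonicity, both this series and the one in (1.4) converge exactly when $\sum_k\theta_{n_k}\sqrt{n_k}$ does. Apply Theorem 3.2. ∎

## 4. THE APPLICATION AND EXAMPLES

### 4.1. Halpern's iteration

**Theorem 4.1.** *Let $S$ be a nonexpansive self-mapping of a real Hilbert space with a fixed point. Let $0<\gamma<1$, let $\alpha_n=a/(n+b)$ with $0<a<b+1$, and let*
$$x_{n+1}=\alpha_nu+(1-\alpha_n)\big((1-\gamma)x_n+\gamma Sx_n\big).$$
*Then $\sum\omega_n\|x_n-x_{n-1}\|^2<\infty$. For every positive sequence $g_n\to\infty$, there are a linear nonexpansive $S$ on $\ell^2$ and a point $u=x_1$ for which $\sum g_n\omega_n\|x_n-x_{n-1}\|^2=\infty$.*

*Proof.* The proof of (3.3) used only that $S$ is nonexpansive and has a fixed point. Apply it with $\theta_n\equiv0$.

For the second claim, Lemma 2.5 provides parameters $\varphi$ and intervals $W$, starting arbitrarily far out, with $\sum_{n\in W}\omega_n|\delta_n(\varphi)|^2\gtrsim1$. For $a>1$ use part (i) and the Cauchy–Schwarz inequality. For $a\le1$ use (2.6) on $[n_\varphi,\varphi^{-2}]$. Choose such $\varphi_j,W_j$ with $g_n\ge4^j$ on $W_j$, and take $u_j=2^{-j}$ in the direct sum of Step 5. ∎

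### 4.2. Explicit inertial sequences

**Example 4.2.** Assume (S) with $\theta_n=\frac12n^{-q}(\log(n+2))^{-s}$, where $q,s\ge0$. By Theorem 3.3 and Corollary 3.4, this sequence is admissible exactly when $q>q_*$, or $q=q_*$ and $s>s_*$, with the following thresholds.

| Mappings $T_i$ | Anchor constant | $q_*$ | $s_*$ |
|---|---|---|---|
| quasi-nonexpansive | $a>0$ | $1/2$ | $1$ |
| nonexpansive | $0<a<1$ | $(1-a)/2$ | $1/2$ |
| nonexpansive | $a=1$ | $0$ | $1$ |
| nonexpansive | $a>1$ | $0$ | $1/2$ |

The two experiments in [1] use anchor weights with $a=1/4$ and $a=1$. For nonexpansive mappings under (S), the first choice admits a pure power $n^{-q}$ exactly when $q>3/8$, while the second admits every $q>0$. The sequence $1/(2\log(n+2))$ is admissible for nonexpansive mappings when $a>1$, but not when $a=1$.

**Remark 4.3.** Failure of (1.3) does not imply divergence of $\{x_n\}$. The examples limit the scope of convergence theorems that assume (1.3) with prescribed inertia. In particular, under (H) and $\inf\gamma_n\lambda_n>0$, every constant $\theta_n\equiv\theta>0$ violates (1.3) on some planar problem.

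## 5. CONCLUSION

We determined when the summability hypothesis of [1] can be guaranteed before the iteration starts. For quasi-nonexpansive mappings, (1.4) is sufficient under (H), and it is necessary when $\inf\gamma_n\lambda_n>0$. For nonexpansive mappings under (S), the exact condition is (1.5), which has an extra logarithmic factor at the classical anchor constant $a=1$. The nonexpansive examples are infinite-dimensional, and we have not determined the corresponding criterion in a fixed finite dimension.
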